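# Instance-Optimal Tuning of Quantum Neural Networks in the QPAC-Learning Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

A tunable quantum neural network is a circuit of multi-controlled $\mathbf X$ gates, each of which can be switched on or off. We determine how much data is needed to tune one. Fix any set of gates with a bounded number of controls, any known product distribution with biases at most $1/2$, and any accuracy. One formula then gives the cost of learning from classical examples, from quantum examples, and from the example oracle with its inverse. It is tight up to polylogarithmic factors in cost and accuracy. The three models correspond to the $L_0$, $L_1$ and $L_2$ norms of one random variable: the number of wires that control a firing gate.

The bounds are attained in polynomial time by an algorithm that reads gates from a batch of examples without consuming it. In particular, degree-$d$ phase states can be learned in polynomial time from the optimal $O(n^{d-1})$ copies, which answers a question of Arunachalam, Bravyi, Dutt and Yoder.

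## 1 Introduction

A basic question about a quantum learning model is how much data its training requires. A satisfactory answer says how this amount depends on the architecture and on the distribution of the data, and it comes with an efficient training procedure.

The QPAC framework of Bshouty and Jackson [6] extends Valiant's PAC model [19] and makes the question precise. Pham Ngoc, Tuckey and Wiklicky [16] used it to study tunable neural networks (TNN). They amplify the errors of the network, measure them, and update the gates by comparing inputs that differ in one bit. They tested this on parities under product distributions. They left open both a tighter analysis and the extension to more complex concepts.

In this paper we answer the question for every architecture with a bounded number of controls per gate, under known product distributions (Theorem 3.1). For exact learning from quantum examples, the number of controls can be arbitrary (Theorem 3.2). Informally, a classical example is worth one bit whenever some untuned gate fires. A quantum example is worth one bit for every wire that controls such a gate. Amplitude amplification replaces the mean number of these wires by its root mean square. To collect all these bits, our algorithm compares neighbouring inputs coherently and then restores the examples, so that one batch serves every wire.

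## 2 Related Works

Tunable networks were introduced in [17]. Write $\mathbb B=\{0,1\}$ and $x^u=\prod_{i\in u}x_i$ for $u\subseteq[n]$. An $\mathbf X$ gate controlled by the wires of $u$ adds $x^u$ to a label qubit. Switching on the gates with $\alpha_u=1$ therefore gives
$$\mathbf{TNN}(h)|x\rangle|b\rangle=|x\rangle|b\oplus h(x)\rangle,\qquad h(x)=\bigoplus_u\alpha_ux^u .$$

In QPAC-learning, a concept $c$ and a distribution $D$ are accessed through a unitary satisfying
$$\mathbf{EX}(c,D)|0\rangle=|\Psi(c,D)\rangle=\sum_x\sqrt{D(x)}\,|x\rangle|c(x)\rangle .$$
The learner must make $err_D(h,c)=\Pr_{x\sim D}[h(x)\ne c(x)]$ at most $\epsilon$. For VC dimension $v$ and the worst distribution, $\Theta(v/\epsilon)$ copies of $|\Psi(c,D)\rangle$ are needed [3]. With the inverse oracle the cost is $\tilde\Theta(v/\sqrt\epsilon)$ [18], and this saving requires the inverse [12]. These bounds can be far from the truth for a given distribution. For example, Caro [7] learns parities from $O(\log n)$ quantum examples when the biases are bounded away from $0$ and $1$.

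The closest work is that of Arunachalam, Bravyi, Dutt and Yoder [2] on phase states $2^{-n/2}\sum_x(-1)^{c(x)}|x\rangle$ with $c$ of degree $d$. They show that $\Theta(n^d)$ copies are needed with separable measurements and $\Theta(n^{d-1})$ with entangled ones. Their separable algorithm samples partial derivatives of $c$ and solves linear systems, a step that we borrow. Their entangled algorithm uses the pretty good measurement and takes exponential time, and they ask whether polynomial time is possible. To our knowledge, this was known only for $d\le2$, or with membership queries [14]. For polynomials with $s$ monomials they use about $2^dsn$ copies. For graph states with $s$ edges, Montanaro and Shao [15] use $O(s\log(n^2/s))$ copies.

Several of our tools are known:

- A measurement with an almost certain outcome barely disturbs the state [20, 1]. See [8] for a recent use of this fact to share copies between adaptive tests.
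- Lemma 5.1 is a weighted form of the footprint bound [10], and Lemma 5.2 follows Karger's analysis of sampling in matroids [13].
- The lower bound combines Zhandry's purified oracle [21] with a dimension count as in [9].
- Harris's inequality [11] states that, under a product distribution, two increasing (or two decreasing) functions have non-negative covariance.

We also use amplitude amplification [5]. If the marked states have probability $\sin^2\theta$, then after $r$ iterations they have probability $\sin^2((2r+1)\theta)$. For $r$ uniform in $\{0,\dots,M-1\}$ and $M\ge1/\sin2\theta$, the average of this probability is at least $1/4$ [4, Lemma 2].

## 3 The Cost of Tuning a TNN

An *architecture* $\mathcal H$ is a set of $m$ non-empty subsets of $[n]$, called gates, each of size at most $d$. The target is $c=\bigoplus_{u\in\mathcal H}\alpha_ux^u$ with $\alpha$ unknown. The distribution $D$ is a product distribution with $p_i=\Pr[x_i=1]\in(0,1/2]$. The learner knows $\mathcal H$ and $D$. We write $\log$ for the logarithm in base 2.

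Let $N_q(\epsilon)$ be the least cost of achieving $err_D(h,c)\le\epsilon$ with probability $2/3$ for every $\alpha$. The hypothesis and the running time are unrestricted. The cost counts:

- for $q=0$, classical examples;
- for $q=1$, copies of $|\Psi(c,D)\rangle$;
- for $q=2$, possibly controlled calls to $\mathbf{EX}$ and $\mathbf{EX}^{-1}$. Here the learner must work for every unitary that maps $|0\rangle$ to $|\Psi(c,D)\rangle$.

A gate $u$ *fires* at $x$ if $x^u=1$. For $G\subseteq\mathcal H$, a wire is *active* if it belongs to a gate of $G$ that fires. Let $W_G(x)$ be the number of active wires, and put
$$P(G)=\|W_G\|_0=\Pr_D[W_G>0],\qquad\|W_G\|_1=\mathbb E_DW_G,\qquad\|W_G\|_2=\sqrt{\mathbb E_DW_G^2}.$$
Let $R_\epsilon(G)$ be the least size of a set $B\subseteq G$ with $P(G\setminus B)\le\epsilon$. Our formula is
$$\tau_q(\epsilon)=\max_{\emptyset\ne G\subseteq\mathcal H}\frac{R_\epsilon(G)}{\|W_G\|_q}.$$

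**Theorem 3.1.** *Let $\lambda=1+\lfloor\log n\rfloor$. For every $\mathcal H$ and $D$ as above, every $0<\epsilon<1/2$ and every $q\in\{0,1,2\}$,*
$$\frac{\tau_q(4\epsilon)}{2400\log(2n+1)}\le N_q(\epsilon)\le2^{O(d)}\Big(1+\tau_q\big(\tfrac{\epsilon}{2\lambda}\big)\Big)\log^{d+2}(2nm)\,\log^2\tfrac1\epsilon .$$
*The last factor is needed only for $q=2$. The upper bound is attained by an algorithm that outputs a network with gates from $\mathcal H$. Its running time is polynomial in $n$, $m$ and this bound.*

**Theorem 3.2.** *For exact learning from quantum examples, with any $d$,*
$$\frac{\tau_1(0)}{2400\log(2n+1)}\le N_1(0)\le1+6d\ln(10m)\,\tau_1(0),\qquad\tau_1(0)=\max_{G\neq\emptyset}\frac{|G|}{\mathbb E_DW_G}.$$
*The running time is again polynomial in $n$, $m$ and the upper bound.*

Take $d$ to be the size of the largest gate. That gate alone gives $\tau_1(0)\ge2^d/d$, so the factor $d$ in Theorem 3.2 is itself logarithmic.

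The condition $p_i\le1/2$ is harmless for the quantum learners when $\mathcal H$ is closed under taking non-empty subsets. This covers parities and polynomials of degree $d$. Negating inputs then preserves the class up to an additive constant. The constant is a global phase in our algorithm, and for $\epsilon\le1/4$ it is found at the end from $O(1)$ further examples.

## 4 Tuning Algorithm

The algorithm keeps a hypothesis $h$ and a set $G$ of untuned gates, with the invariant
$$e:=c\oplus h=\bigoplus_{u\in G}\alpha_ux^u .$$
The error of $h$ is then at most $P(G)$.

### 4.1 Trials

For $z\in\mathbb B^n$, define the phase state of $e$ on the subcube below $z$:
$$|e,z\rangle=2^{-|z|/2}\sum_{x\le z}(-1)^{e(x)}|x\rangle .$$
Let $\mathbf S$ attach a qubit $z_i$ to each wire. It is set to $|1\rangle$ if $x_i=1$. If $x_i=0$, it is set to $\sqrt{1-r_i}|0\rangle+\sqrt{r_i}|1\rangle$ with $r_i=p_i/(1-p_i)$. The pairs $(x_i,z_i)=(0,1)$ and $(1,1)$ then both have probability $p_i$. So $\mathcal A=\mathbf S\,\mathbf{TNN}(h)\,\mathbf{EX}(c,D)$ satisfies
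$$\mathcal A|0\rangle=\sum_z\sqrt{D^+(z)}\,|z\rangle\;2^{-|z|/2}\sum_{x\le z}|x\rangle|e(x)\rangle,\tag{1}$$
where $D^+$ is the product distribution with biases $2p_i$.

A *plain trial* prepares (1) from one example, measures $z$, and measures the label in the Hadamard basis. With probability $1/2$ this leaves $|e,z\rangle$. Otherwise we reset the register and record $z=0^n$.

An *amplified trial* marks the $z$ with $W_G(z)>0$. Let $J=\lceil\log(1/\epsilon)\rceil$. Choose $M=2^j$ with probability $2^{-j-1}$ for $1\le j\le J$, and $M=1$ otherwise. Choose $r$ uniformly in $\{0,\dots,M-1\}$. Apply $r$ iterations of amplitude amplification to (1), and finish as in a plain trial.

Amplification multiplies each term of (1) by a number that depends only on $z$. Hence both kinds of trial return a known $z$ together with the exact state $|e,z\rangle$. An amplified trial makes at most $1+J/2$ oracle calls on average.

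### 4.2 Reading without consuming

A *batch* is the state $|\Phi\rangle=\bigotimes_{j\le N}|e,z^{(j)}\rangle$ returned by $N$ trials. Fix a wire $i$ and write $y$ for the other coordinates. Then
$$e(x)=e_0(y)\oplus x_i\,\partial_ie(y),\qquad\partial_ie(y)=\bigoplus_{u\in G,\ i\in u}\alpha_uy^{u\setminus\{i\}}.$$
In a register with $z^{(j)}_i=1$, a Hadamard gate on wire $i$ produces a state proportional to
$$\sum_{y\le z^{(j)}}(-1)^{e_0(y)}|y\rangle|\partial_ie(y)\rangle .$$
Each such register therefore holds one linear equation in $\alpha$, at a point $y^{(j)}$ that is uniform below $z^{(j)}$.

**Lemma 4.1.** *Suppose that a classical computation on the pairs $(y^{(j)},\partial_ie(y^{(j)}))$ returns a fixed value $a$, except with probability $\eta$ over the points. Apply the Hadamard gates, add the result of the computation reversibly to a fresh register, and apply the Hadamard gates again. The resulting state is within $2\sqrt\eta$ of $|\Phi\rangle|a\rangle$.*

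*Proof.* Let $\Pi$ project on the tuples of points for which the result is $a$. It commutes with the Hadamard gates, so the circuit maps $\Pi|\Phi\rangle|0\rangle$ to $\Pi|\Phi\rangle|a\rangle$. The remaining component has norm at most $\sqrt\eta$. ∎

For $i\in u\in G$, let $f(u,i,G)$ be the probability over the points that the equations of wire $i$ do not determine $\alpha_u$. This number depends on the recorded $z^{(j)}$, but not on $\alpha$. So it can be estimated by classical sampling and Gaussian elimination, without touching the batch.

Put $\eta=(60m)^{-2}$. We use a sampling test that accepts $(u,i)$ when $f\le\eta$ and rejects it when $f>2\eta$. Polynomially many samples make all tests of a run correct with probability $19/20$.

> **Algorithm 1: Tuning**
>
> **Data:** $\mathcal H$, $D$, $\epsilon$, the model $q\in\{1,2\}$ and a batch size $N$.
>
> 1. Set $h\leftarrow0$ and $G\leftarrow\mathcal H$.
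> 2. Perform one round if $q=1$, and $J$ rounds if $q=2$. In each round:
>    - Prepare a batch from $N$ independent trials, plain if $q=1$ and amplified if $q=2$.
>    - While the test accepts some $(u,i)$, compute $\alpha_u$ by Gaussian elimination as in Lemma 4.1, and measure it. If it is $1$, switch on $u$ in $h$ and apply the phase $(-1)^{x^u}$ to every register. In either case, remove $u$ from $G$.
> 3. Return $h$.
>
> For $q=2$, abort if the number of calls would exceed $40NJ^2$.

The sequence of gates that are read depends only on the recorded $z^{(j)}$ and on classical coins. We may therefore defer the measurements to the end of a round and add up the errors of Lemma 4.1. There are at most $m$ readings in all. If the tests are correct, all readings are correct except with probability $2m\sqrt{2\eta}\le1/20$. By Markov's inequality, an abort has probability at most $1/20$. Every step takes polynomial time.

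It remains to show that the final set $G$ satisfies $P(G)\le\epsilon$.

## 5 Proof and Analysis of the Algorithm

### 5.1 Linear systems at random points

Order the multilinear monomials lexicographically, with $x_1$ most significant. Let $V$ be a space of multilinear polynomials over $\mathbb F_2$. Write $\mathrm{lead}(V)$ for the set of leading monomials of its non-zero elements, so that $|\mathrm{lead}(V)|=\dim V$. Write $\mathrm{supp}\,V$ for the set of points where some element of $V$ is non-zero.

For a measure $\mu$ and a set $F$ of monomials, $\mu[F]$ is the measure of the points where some member of $F$ equals $1$. Call $\mu$ *admissible* if it has total mass at most $1$ and is a non-negative combination of product distributions with biases in $[0,1/2]$.

**Lemma 5.1.** *If $\mu$ is admissible, then $\mu(\mathrm{supp}\,V)\ge\mu[\mathrm{lead}(V)]$.*

*Proof.* By linearity, take $\mu$ to be a product distribution. We use induction on the number of variables. The case of no variables is trivial.

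Let $p$ be the bias of $x_1$, and let $\mu'$ be the law of the other variables. Write each $g\in V$ as $g_0\oplus x_1g_1$. Put $V_0=\{g\in V:g_1=0\}$ and $V_1=\{g_1:g\in V\}$, with sets of leading monomials $F_0$ and $F_1$. Then $\mathrm{lead}(V)=F_0\cup x_1F_1$.

Both extensions of a point of $\mathrm{supp}\,V_0$ lie in $\mathrm{supp}\,V$. At least one extension of a point of $\mathrm{supp}\,V_1$ does. Since $p\le1/2$,
$$\mu(\mathrm{supp}\,V)\ge(1-p)\,\mu'(\mathrm{supp}\,V_0)+p\,\mu'(\mathrm{supp}(V_0+V_1)).$$
We have $\mathrm{lead}(V_0+V_1)\supseteq F_0\cup F_1$. By induction, the right side is at least $(1-p)\mu'[F_0]+p\mu'[F_0\cup F_1]$, which equals $\mu[\mathrm{lead}(V)]$. ∎

**Lemma 5.2.** *Let $\mu$ be admissible, let $F$ be a set of at most $m$ monomials, and let $T>0$. Let $F_0\subseteq F$ maximise $|F_0|-T\mu[F_0]$. Make $N$ independent draws from $\mu$, where the missing mass gives no point. Except with probability $me^{-N/T}$, the values at these points of a polynomial spanned by $F$ determine all its coefficients outside $F_0$.*

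*Proof.* Keep only the points where every monomial of $F_0$ vanishes. Let $V\subseteq\mathrm{span}\,F$ consist of the polynomials that vanish at the points kept so far. It contains $\mathrm{span}\,F_0$, so $F_0\subseteq\mathrm{lead}(V)\subseteq F$.

Put $k=\dim V-|F_0|$. By Lemma 5.1 and the choice of $F_0$, the next draw lowers $k$ with probability
$$\mu(\mathrm{supp}\,V)-\mu[F_0]\ge\mu[\mathrm{lead}(V)]-\mu[F_0]\ge k/T .$$
After $N$ draws, $\mathbb Ek\le me^{-N/T}$. When $k=0$, any two solutions differ by an element of $\mathrm{span}\,F_0$. ∎

### 5.2 What one batch leaves untuned

Call $K\subseteq\mathcal H$ *$\gamma$-stable* under a distribution $\nu$ if
$$\mathbb E_\nu[W_K-W_{K\setminus B}]\le\gamma|B|\qquad\text{for all }B\subseteq K .$$

**Lemma 5.3.** *Consider a round that starts from $G$. Let $\nu$ be the law of a point $x$ chosen uniformly below the $z$ returned by one trial. There is a set $K\subseteq G$, depending only on $G$, $N$ and the law of $z$, which is $\frac{3d\ln(10m)}N$-stable under $\nu$. Except with probability $1/(20m)$, the round leaves only gates of $K$ untuned, provided its tests are correct.*

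*Proof.* Put $T=N/(5\ln(10m))$. For a wire $i$, define $\mu_i(Y)=\Pr[z_i=1,\ y\in Y]$. This measure is admissible, since the uniform distribution on a subcube has biases $0$ and $1/2$.

Write $K_i$ for the gates of $K$ that contain $i$. Identify such a gate $u$ with the monomial $y^{u\setminus\{i\}}$. Then
$$\mu_i[K_i]=2\Pr_\nu[i\text{ is active for }K].\tag{2}$$

We define a reference sequence of gates, starting from $K=G$. Suppose that, for some $i$, the set $K_i$ does not maximise $|F|-T\mu_i[F]$ over $F\subseteq K_i$. Choose a maximiser and a gate $u\in K_i$ outside it. Lemma 5.2 gives $\mathbb Ef(u,i,K)\le me^{-N/T}$, where the expectation is over the $z^{(j)}$. Remove $u$ from $K$ and repeat.

By Markov's inequality, $f(u,i,K)\le\eta$ holds at every step of this sequence, except with probability
$$m^2e^{-N/T}/\eta=3600m^4/(10m)^5\le1/(20m).$$
Assume this event, and let $G^*$ be the set left by the round. Suppose that $G^*$ contains a reference gate, and let $u$ be the first one. Then $G^*$ is contained in the set from which $u$ was removed. Deleting unknowns cannot increase $f$, so $f(u,i,G^*)\le\eta$, and the round would have continued. Hence $G^*$ is contained in the final $K$.

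For the final $K$, every $K_i$ is a maximiser. So for all $i$ and all $B\subseteq K$,
$$T(\mu_i[K_i]-\mu_i[K_i\setminus B])\le|K_i\cap B| .$$
Summing over $i$ and using (2) gives $2T\,\mathbb E_\nu[W_K-W_{K\setminus B}]\le d|B|$. ∎

*Proof of the upper bound in Theorem 3.2.* Plain trials have $\nu\ge D/2$. So $K$ is $\gamma$-stable under $D$ with
$$\gamma=6d\ln(10m)/N.\tag{3}$$
If $K\neq\emptyset$, taking $B=K$ gives $\tau_1(0)\ge1/\gamma$. Therefore $K$ is empty once $N>6d\ln(10m)\tau_1(0)$. ∎

### 5.3 From stable sets to the formula

The norms of $W_K$ may be dominated by rare inputs with many active wires. We first remove the gates responsible for this. Put $L=\lceil\log(4\lambda m)\rceil$. In this subsection, probabilities refer to $D$ unless stated otherwise.

**Lemma 5.4.** *Let $K\subseteq\mathcal H$ and $k\ge1$. Define*
$$G=\{u\in K:\Pr[W_K\le k\mid x^u=1]\ge2^{-L}\}.$$

1. *The probability that $W_K\le k$ and a gate of $K\setminus G$ fires is at most $P(K)/(4\lambda)$.*
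2. *For $q\in\{1,2\}$, we have $\|W_G\|_q\le2(2L)^dk\,P(K)^{1/q}$.*

*Proof.* Each gate of $K\setminus G$ contributes at most $2^{-L}P(K)$ to the probability in (1). A union bound proves that part.

For (2), let $D'$ have biases $p_i/L$. The coordinatewise OR of $L$ independent samples of $D'$ is stochastically dominated by $D$. Hence $D(E)\le D'(E)^L$ for every decreasing event $E$. Applied to the coordinates outside $u$, this gives
$$\Pr_{D'}[W_K\le k\mid x^u=1]\ge\tfrac12\qquad(u\in G).\tag{4}$$

Let $F\subseteq G$ be a family whose gates all contain a set $S$, and condition on $x^S=1$. Split the event that wire $i$ is active for $F$ according to the first gate $u\ni i$ of $F$ that fires. Given $x^u=1$, both "no earlier such gate fires" and "$W_K\le k$" are decreasing events. Harris's inequality and (4) give
$$\Pr_{D'}[i\text{ active for }F,\ W_K\le k\mid x^S=1]\ge\tfrac12\Pr_{D'}[i\text{ active for }F\mid x^S=1].$$
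Sum over $i$ and use $W_F\le W_K$. This yields
$$\mathbb E_{D'}[W_F\mid x^S=1]\le2k\Pr_{D'}[W_F>0\mid x^S=1].$$
Under this conditioning, a sample of $D'$ arises from a sample of $D$ by keeping each $1$ outside $S$ with probability $1/L$. An active wire stays active with probability at least $L^{-d}$. Therefore
$$\mathbb E[W_F\mid x^S=1]\le2kL^d\Pr[W_F>0\mid x^S=1].\tag{5}$$
Taking $S=\emptyset$ and $F=G$ gives $\mathbb EW_G\le2kL^dP(K)$, which settles $q=1$.

Now fix $u\in G$. Partition $G$ into the families $F_S=\{v\in G:v\cap u=S\}$ for $S\subseteq u$. The law of $W_{F_S}$ given $x^u=1$ equals its law given $x^S=1$. So (5) implies
$$\mathbb E[W_G\mid x^u=1]\le2^{d+1}kL^d .$$
Split again according to the first gate that fires. Since $W_G$ is increasing, Harris's inequality gives the same bound for $\mathbb E[W_G\mid i\text{ active for }G]$. Hence
$$\mathbb EW_G^2=\sum_i\mathbb E[W_G\mathbf 1_{i\text{ active}}]\le2^{d+1}kL^d\,\mathbb EW_G\le2^{d+2}k^2L^{2d}P(K).\qquad∎$$

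**Lemma 5.5.** *Put $\Gamma=16\lambda(2L)^d$. If $K$ is $\gamma$-stable under $D$ and $P(K)>\epsilon$, then for $q\in\{1,2\}$,*
$$\tau_q\Big(\frac\epsilon{2\lambda}\Big)\ge\frac{P(K)^{1-1/q}}{\Gamma\gamma}.$$

*Proof.* Write $P=P(K)$. There is a power of two $\kappa$ for which $A=\{\kappa\le W_K<2\kappa\}$ has probability at least $P/\lambda$. Let $G$ be given by Lemma 5.4 with $k=2\kappa$.

Take $B\subseteq G$ with $|B|<\kappa P/(4\lambda\gamma)$. By stability, the points of $A$ where no gate of $K\setminus B$ fires have probability at most $\gamma|B|/\kappa<P/(4\lambda)$. The points of $A$ where a gate of $K\setminus G$ fires have probability at most $P/(4\lambda)$. At every other point of $A$, a gate of $G\setminus B$ fires. Thus $P(G\setminus B)>\epsilon/(2\lambda)$.

It follows that $G\ne\emptyset$ and $R_{\epsilon/(2\lambda)}(G)\ge\kappa P/(4\lambda\gamma)$. Now divide by $\|W_G\|_q\le4(2L)^d\kappa P^{1/q}$. ∎

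### 5.4 The upper bounds in Theorem 3.1

Write $\tau=\tau_q(\epsilon/(2\lambda))$.

**Classical examples.** Apply Lemma 5.2 with $F=\mathcal H$, $\mu=D$, $T=2\tau+1$ and $N=\lceil T\ln(3m)\rceil$. Call the maximiser $K$. With probability $2/3$, every consistent network has error at most $P(K)$.

Maximality gives $|B|\ge T(P(K)-P(K\setminus B))$ for all $B\subseteq K$. If $P(K)>\epsilon$, this implies $R_{\epsilon/2}(K)\ge TP(K)/2$. Then $\tau\ge\tau_0(\epsilon/2)\ge T/2$, a contradiction.

**Quantum examples.** Take $N>6d\ln(10m)\Gamma\tau$. By (3) and Lemma 5.5, $P(K)\le\epsilon$.

**The oracle and its inverse.** Take $N>96\cdot2^dd\ln(10m)\Gamma\tau$. Consider a round that starts with $P(G)>\epsilon$. Let $\sigma=\sin^2\theta$ be the probability under $D^+$ that $z$ is marked. A gate that fires at $z$ also fires at a uniform $x\le z$ with probability at least $2^{-d}$. So
$$P(G)\le\sigma\le2^dP(G).$$

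If $\sigma\ge1/4$, put $M^*=1$. Otherwise let $M^*$ be the least power of two that is at least $1/\sqrt\sigma$; then $1/\sin2\theta\le M^*\le2^J$. In both cases $M^*\le2/\sqrt\sigma$. A trial therefore chooses $M^*$ with probability at least $\sqrt\sigma/4$. It then finds a marked $z$ with probability at least $1/4$, and keeps it with probability $1/2$.

So each marked $z$ is returned with probability at least $D^+(z)/(32\sqrt\sigma)$. If $W_G(x)>0$, every $z\ge x$ is marked, and hence $\nu(x)\ge D(x)/(32\sqrt\sigma)$. The set $K$ of Lemma 5.3 is thus $\gamma$-stable under $D$ with
$$\gamma=96d\ln(10m)\sqrt\sigma/N .$$

Suppose that $P(K)>\max\{\epsilon,P(G)/2\}$. Then $\sqrt\sigma\le2^d\sqrt{P(K)}$, and Lemma 5.5 contradicts the choice of $N$. Hence the round halves $P(G)$ or brings it down to $\epsilon$, and $J$ rounds suffice.

Each such successful round removes a gate, so Lemma 5.3 is invoked at most $m$ times. The batches, the tests, the readings and the abort each contribute at most $1/20$ to the failure probability. The cost is at most $40NJ^2$. Finally $\Gamma=2^{O(d)}\log^{d+1}(2nm)$, which gives the stated bounds. ∎

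## 6 Optimality of the Algorithm

Let $\epsilon\ge0$. Fix $G$ with $R=R_{4\epsilon}(G)\ge1$. Choose $\alpha$ uniformly in $\mathbb F_2^G$, with all other gates off. Then $c_\alpha(x)=\alpha\cdot\phi(x)$, where $\phi(x)=(x^u)_{u\in G}$. Let $\beta$ be the largest fraction of these concepts that lie within error $\epsilon$ of a single function $h$.

**Lemma 6.1.** *We have $\beta\le1/2$ and $\beta\le2^{-R/6}$. Consequently, every integer $Z$ with $\beta Z>1/2$ satisfies $\log Z\ge R/12$.*

*Proof.* The mean of $\Pr_D[c_\alpha=1]$ over $\alpha$ is $P(G)/2>2\epsilon$. So some $c_{\alpha'}$ has weight above $2\epsilon$. No function is within $\epsilon$ of both $c_\alpha$ and $c_{\alpha\oplus\alpha'}$, which gives $\beta\le1/2$.

Next, draw $R$ points in turn. At each step, let $V$ be the space of concepts that vanish at the earlier points, and draw from $D$ conditioned on $\mathrm{supp}\,V$. Since $V$ has codimension less than $R$, Lemma 5.1 gives $D(\mathrm{supp}\,V)>4\epsilon$. The $R$ resulting evaluations are linearly independent.

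Let $h$ attain $\beta$. Let $\alpha$ be uniform among the concepts within $\epsilon$ of $h$, independently of the points. Given the points, each vector of labels has probability at most $2^{-R}/\beta$. So the conditional entropy of the labels is at least $R-\log(1/\beta)$. On the other hand, each label differs from the value of $h$ with probability at most $1/4$. With $H_2$ the binary entropy, the same conditional entropy is at most $RH_2(1/4)<5R/6$. This proves the second bound.

Finally, $\beta Z>1/2$ forces $Z\ge2$. Then $Z^2\ge2Z>2^{R/6}$. ∎

**Classical examples.** Among $N$ examples, a gate of $G$ fires on at most $k=\lfloor10NP(G)\rfloor$ of them, except with probability $1/10$. Given such points, the labels take at most $2^k$ values, so the learner succeeds with probability at most $\beta2^k$. Thus $\beta2^k>1/2$, and Lemma 6.1 gives $N\ge R/(120P(G))$.

**A length function.** Identify a set of wires with its indicator vector. For $w\in\mathbb F_2^G$, define
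$$\ell(w)=\min\Big\{\sum_j|C_j|:\ w=\bigoplus_j\phi(C_j),\ C_j\subseteq[n]\Big\}.$$
This is finite, because distinct monomials are linearly independent. If $C$ is the set of wires active at $x$, then $\phi(x)=\phi(C)$. Hence
$$|\ell(w\oplus\phi(x))-\ell(w)|\le W_G(x).\tag{6}$$
A decomposition can be encoded by listing its wires and marking the last wire of each set. So at most $(2n+1)^s$ vectors have $\ell(w)\le s$.

Defer all measurements of a quantum learner, and expand its state as $\sum_w(-1)^{\alpha\cdot w}|\psi_w\rangle$. Parseval's identity gives $\sum_w\|\psi_w\|^2=1$. We track
$$\Lambda=\sum_w\ell(w)\|\psi_w\|^2 .$$
Equivalently, $\alpha$ is held in uniform superposition in an extra register with Fourier basis $|w\rangle$, and $\Lambda$ is the expectation of the diagonal operator $\ell$ on that register. Initially $\Lambda=0$. Operations independent of $\alpha$ do not change it. Multiplication by $(-1)^{c_\alpha(x)}$ shifts $w$ by $\phi(x)$.

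**Quantum examples.** Write the labels in the Hadamard basis. Each example then shifts $w$ by $0$ or by $\phi(x)$, with $x\sim D$. By (6), $N$ examples give $\Lambda\le N\|W_G\|_1$.

**The oracle and its inverse.** Put
$$|v_\alpha\rangle=\frac{|0\rangle+|\Psi(c_\alpha,D)\rangle}{b},\qquad b^2=2+2\sqrt{D(0^n)} .$$
This is a unit vector, because $c_\alpha(0^n)=0$. The reflection $\mathbf{EX}=2|v_\alpha\rangle\langle v_\alpha|-\mathbf I$ maps $|0\rangle$ to $|\Psi(c_\alpha,D)\rangle$ and is its own inverse.

With the extra register, this oracle is $2YY^\dagger-\mathbf I$ for the isometry $Y|\alpha\rangle=|\alpha\rangle|v_\alpha\rangle$. We have
$$(\ell Y-Y\ell)|w\rangle=\frac1b\sum_x\sqrt{\frac{D(x)}2}\,\big(\ell(w\oplus\phi(x))-\ell(w)\big)\,|w\oplus\phi(x)\rangle|x\rangle|-\rangle .$$
These vectors are orthogonal for distinct $w$. By (6), $\|\ell Y-Y\ell\|\le\|W_G\|_2/2$. Moreover,
$$[\ell,YY^\dagger]=(\ell Y-Y\ell)Y^\dagger-Y(\ell Y-Y\ell)^\dagger .$$
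So one call, controlled or not, changes $\Lambda$ by at most $2\|W_G\|_2$.

**End of the proof.** In both quantum models, $\Lambda\le2N\|W_G\|_q$. Let $Z$ be the number of $w$ with $\ell(w)\le100\Lambda$. By Markov's inequality, deleting all other components changes the joint state by at most $1/10$ in norm.

Let $\Pi_h$ project on the output $h$. By the Cauchy–Schwarz inequality, for every $\alpha$ the truncated state gives $h$ with probability at most $Z\sum_w\|\Pi_h\psi_w\|^2$. Each $h$ is correct for at most a fraction $\beta$ of the concepts. So the truncated state succeeds with probability at most $\beta Z$.

It follows that $\sqrt{\beta Z}\ge\sqrt{2/3}-1/10$, and hence $\beta Z>1/2$. Lemma 6.1 now gives
$$R/12\le\log Z\le200N\|W_G\|_q\log(2n+1).$$
Maximising over $G$ proves the lower bounds in Theorems 3.1 and 3.2. ∎

## 7 Learning Particular Classes

### 7.1 Polynomials of degree $d$

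For the complete architecture under the uniform distribution, the logarithmic factors disappear.

**Theorem 7.1.** *Let $2\le d\le n$. A polynomial of degree at most $d$ without constant term can be identified with probability $2/3$, in time $n^{O(d)}$, from $O(n^{d-1})$ copies of its phase state. The same holds for uniform quantum examples. For fixed $d$, this number of copies is optimal.*

*Proof.* Let $r=\sum_{j<d}\binom{n-1}j$. Take a batch of $t=\lceil2^{d-1}(r+2\ln(20n))\rceil$ phase states. Such a batch is obtained from $O(t)$ examples with probability $9/10$. We have
$$2^{d-1}r\le\Big(\frac{2\mathrm e}{d-1}\Big)^{d-1}n^{d-1}\le\mathrm e^2n^{d-1},$$
so $t=O(n^{d-1})$.

By Lemma 5.1, a non-zero polynomial of degree less than $d$ is non-zero with probability at least $2^{1-d}$. The equations of a wire $i$ therefore determine all of $\partial_ie$, except with probability
$$2^r(1-2^{1-d})^t\le(20n)^{-2}.$$
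For $i=1,\dots,n$, read $\partial_ie$ by Lemma 4.1, add $x_i\partial_ie$ to $h$, and update the phases of the batch. The total error is at most $1/10$, and at the end $e=0$.

For the lower bound, $t$ examples occupy $t(n+1)$ qubits. One of $2^m$ equally likely concepts can then be identified with probability at most $2^{t(n+1)-m}$, and here $m\ge\binom nd$. ∎

### 7.2 Networks whose gates are unknown

Reusing a batch also helps when the architecture is not given.

**Theorem 7.2.** *Fix $d\ge2$, and let $n\geq 2$ and $1\le s\le n^d$. A network with at most $s$ unknown gates, each with between $1$ and $d$ controls, can be identified from $O(s^{1-1/d}\log n)$ uniform quantum examples. Moreover, $\Omega(s^{1-1/d})$ examples are necessary.*

*Proof.* A non-empty set of $g\le s$ gates that uses $v$ wires has $g\le v^d$. So some wire in use belongs to at most $dg/v\le ds^{1-1/d}$ gates. Put $\Delta=\lfloor ds^{1-1/d}\rfloor$.

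For a wire $i$, consider the polynomials of degree less than $d$ with at most $\Delta$ monomials. There are at most $n^{d\Delta}$ such candidates. Our computation returns a candidate consistent with all equations of wire $i$, or reports that there is none.

With $O(2^dd\Delta\log n)$ phase states, no candidate other than $\partial_ie$ is consistent, except with probability $(20n^2)^{-2}$. The answer is thus almost certain, whether or not $\partial_ie$ is a candidate. So Lemma 4.1 applies.

Make $n$ sweeps over the wires. Whenever $\partial_ie$ is returned, add $x_i\partial_ie$ to $h$ and update the batch. While $e\ne0$, each sweep removes at least one wire from use. The $n^2$ readings have total error at most $1/10$.

For the lower bound, apply the counting argument of Theorem 7.1 to $\lfloor s^{1/d}\rfloor$ wires. ∎

In particular, graph states with $s$ edges need $O(\sqrt s\log n)$ copies. We do not claim polynomial time in Theorem 7.2, because its search over candidates is exhaustive.

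### 7.3 Parities

We return to the class studied in [16]. Let all biases equal $p$, and let $\epsilon=\min\{1,np\}/20$. For a set $G$ of $g$ gates, $W_G$ is binomial with parameters $g$ and $p$. Also $R_{4\epsilon}(\mathcal H)\ge n/2$. Up to factors polylogarithmic in $n/p$, Theorem 3.1 gives
$$N_0\approx n+\frac1p,\qquad N_1\approx\frac1p,\qquad N_2\approx\min\Big\{\frac1p,\sqrt{\frac np}\Big\}.$$
When $np\ge1$, the cost of quantum learning is essentially independent of $n$, and the inverse oracle gives no polynomial saving. When $np<1$, amplification saves a factor $1/\sqrt{np}$, and no algorithm saves substantially more.

The lower bound on $N_2$ concerns a general oracle. It does not apply to the particular circuit used in the experiments of [16], which becomes a membership oracle once its rotations are undone.

The two quantum savings can also multiply. Take one wire of bias $p$ and $n$ unbiased wires, with a gate joining the first wire to each of the others. For $\epsilon=p/10$, the three costs are $n/p$, $1/p$ and $1/\sqrt p$, again up to polylogarithmic factors.

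## 8 Conclusion

We have characterised the cost of tuning a network of bounded arity under a known product distribution, for each architecture and each accuracy. Classical examples, quantum examples and the invertible oracle differ only in which norm of the number of active wires enters the formula. A polynomial-time algorithm attains the bounds by reusing its examples. The same method closes the gap between efficient and information-theoretic learning of binary phase states of fixed degree.

Three questions remain open. The first is whether the same costs can be reached when the biases are unknown. The second is the right formula for approximate learning, and for the invertible oracle, when the number of controls is unbounded. The third is whether networks with unknown gates of unbounded arity can be learned in polynomial time from uniform quantum examples.
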